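\documentclass[english,abstract=true]{scrartcl}
\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\Id}{\operatorname{Id}}
\newcommand{\lev}{\operatorname{lev}}
\newcommand{\pr}{\operatorname{pr}}
\newcommand{\supp}{\operatorname{supp}}
\newcommand{\I}{\mathcal{I}}
\newcommand{\J}{\mathcal{J}}
\newcommand{\E}{\mathcal{E}}
\newcommand{\Lay}{\mathcal{L}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\eps}{\varepsilon}

\begin{document}
\title{A parameter-dependent inverse in the hierarchical Tucker format}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Tensor solvers for parameter-dependent diffusion problems presuppose that the solution has moderate ranks.
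We prove such a rank bound for the unit cube divided into $d$ dyadic cells, with one parameter per cell that acts affinely on this cell and its neighbors, and with contrast at most $\kappa$.
For a dimension tree that follows the geometry, hierarchical Tucker ranks $d\,(\log d)^C\eps^{-C\sqrt\kappa}$ suffice for a relative energy error $\eps$ at every parameter value.
The constant $C$ depends only on the space dimension, and the influence of the parameters need not decay.
The inverse operator satisfies the same bound with $d^2$ in place of the leading factor $d$.
A deterministic algorithm computes a sparse representation of the approximate solution.
For fixed $\eps$ and $\kappa$, its cost is linear in the number of unknowns and of listed parameter values, up to powers of $\log d$.
For separated inclusions with a uniform extension property, the bounds hold for arbitrary positive conductivities, with $\kappa$ replaced by a geometric constant.
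The proof expands an additive multigrid iteration into walks and limits the number of visits to each separator.
\end{abstract}

\section{Introduction}\label{sec:intro}
A material made of many components with uncertain conductivities is described, after discretization, by a family of linear systems
\begin{equation}\label{eq:system}
A(p)\,u(p)=f,\qquad p=(p^{(1)},\dots,p^{(d)}).
\end{equation}
With $n$ values for each parameter and $N$ spatial unknowns, the solutions form a tensor with $Nn^d$ entries.
Iterative methods in the hierarchical Tucker format~\cite{Grasedyck2010,HackbuschKuehn} avoid writing these entries down, see, e.g.,~\cite{BallaniGrasedyck,GrasedyckLoebbert,KressnerTobler}.
Their standard test case is the \emph{cookie problem}, in which each parameter is the conductivity of one inclusion.

Grasedyck, Klever, L\"obbert and Werthmann~\cite{GKLW} construct the components of a multigrid method for this problem within the format.
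They assume that the solution has a low-rank approximation, point out that no direct way of inverting the operator within the format is known, and report experiments for a bounded parameter range.
Whether the format removes the curse of dimensionality depends on the first point: how do the ranks grow with $d$ and with the inverse of the tolerance $\eps$?

Sparse polynomial approximation gives rates independent of $d$ if the influence of the parameters decays~\cite{BCM,CohenDeVore}, which is not the case for equal inclusions.
Without decay, the truncated Neumann series has $\binom{d+k}{k}$ terms with $k\sim\log(1/\eps)$, i.e., $d^{\mathcal O(\log(1/\eps))}$ terms.
The rank estimates of Kressner and Uschmajew~\cite{KressnerUschmajew} lead to a bound of the same form, since the ranks of $A$ grow with $d$.
Sharper estimates are known for chains with nearest neighbor interaction~\cite{AKLV,GMSU}, but in~\eqref{eq:system} every parameter interacts with the spatial mode.
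For fixed $d$, the separation of space from all parameters is studied in~\cite{BachmayrCohen} and, at high contrast, in~\cite{CDDS}.
The hierarchical format also separates groups of parameters from each other, and the lack of bounds for these ranks is noted in~\cite[Section~6.1]{BCD}.
The adaptive solvers of~\cite{BCD,BachmayrYang} attain quasi-optimal ranks, which leaves open how large the optimal ranks are.

We know of no earlier bound on the hierarchical ranks of the cookie problem that is polynomial in both $d$ and $1/\eps$.
For parameters attached to the cells of a regular grid, bounded contrast and a geometric dimension tree, we prove a bound that is almost linear in $d$ and polynomial in $1/\eps$.
The error is controlled for each of the $n^d$ systems.
Truncation by singular values controls only an average error, so we construct the representation directly.

Each application of the additive multigrid preconditioner is a sum over walks that climb the grid hierarchy and descend again.
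We assign every point of such a walk to a separator, as in nested dissection~\cite{George}, and discard the walks that visit some separator too often.
The remaining walks can meet the boundary of a subdomain in only a few ways, which bounds the ranks.
The discarded walks are estimated together, so that their cancellations are preserved.
For this we write the truncation as an average of multigrid iterations with random complex weights.
Combining Chebyshev polynomials with a count of the interactions across a cut is an idea from the area laws in~\cite{AKLV}.
Probability measures with prescribed moments are used in a similar way in work on dimension-free Remez inequalities~\cite{BKSVZ,SVZ}.

Section~\ref{sec:model} contains the model problem and the main theorem.
In Section~\ref{sec:multigrid} we analyze the truncated multigrid expansion, and in Section~\ref{sec:representation} we represent it in the hierarchical Tucker format.
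Section~\ref{sec:contrast} treats separated inclusions with unbounded parameter ranges.
We close in Section~\ref{sec:lower} with lower bounds.

\section{Diffusion model problem}\label{sec:model}
Let $\Omega=(0,1)^D$.
The letters $C$ and $c$ denote positive constants that depend only on $D$ and may change from line to line, and $\log$ has base $2$.
A \emph{cube} is a dyadic subcube $Q$ of $\Omega$, of side length $2^{-\lev Q}$.
Two sets \emph{touch} if their closures intersect, and they \emph{overlap} if their intersection has positive measure.
We write $Q^*$ for the union of all cubes of level $\lev Q$ that touch $Q$, including $Q$.

Fix levels $2\le K\le J$.
The $d=2^{DK}$ cubes of level $K$ are called \emph{cells} and are indexed by their integer positions $\nu\in\{0,\dots,2^K-1\}^D$.
Each cell has a parameter $p^{(\nu)}\in\I_\nu$ with $|\I_\nu|\le n$, and $\I$ is the product of the sets $\I_\nu$.
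Let $V\cong\R^N$ be the space of continuous functions that are multilinear on the cubes of level $J$ and vanish on $\partial\Omega$.
Let $V(\nu)$ be the corresponding space on the cell $\nu$, without boundary conditions.
By $\|\cdot\|_U$ we denote the $L^2$ norm on a set $U$.

\begin{definition}[Cell-wise family]\label{def:family}
The matrices $A(p)$, $p\in\I$, form a \emph{cell-wise family} with $m$ terms and contrast $\kappa\ge1$ if $A(p)$ is the matrix of $\sum_\nu a_\nu(p;u|_\nu,v|_\nu)$ on $V$, where
\begin{gather*}
a_\nu(p;\cdot,\cdot)=\sum_{\mu\text{ touches }\nu}\ \sum_{\alpha=1}^m\theta_{\mu,\alpha}(p^{(\mu)})\,a_{\nu,\mu,\alpha}(\cdot,\cdot),\\
\kappa^{-1}\|\nabla v\|_\nu^2\le a_\nu(p;v,v)\le\|\nabla v\|_\nu^2\qquad\forall\,v\in V(\nu),\ p\in\I .
\end{gather*}
Here the $\theta_{\mu,\alpha}$ are real functions, and the $a_{\nu,\mu,\alpha}$ are symmetric bilinear forms on $V(\nu)$ that vanish if one argument is constant.
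\end{definition}

The main example, with $m=2$, is the Galerkin discretization of
\begin{equation}\label{eq:pde}
-\nabla\cdot(\sigma(x,p)\nabla u)=f\ \text{ in }\Omega,\quad u=0\ \text{ on }\partial\Omega,\qquad
\sigma(x,p)=\bar\sigma(x)+\sum_\mu p^{(\mu)}\sigma_\mu(x).
\end{equation}
We require that $\sigma_\mu$ vanishes outside $\mu^*$ and that $\kappa^{-1}\le\sigma\le1$ after scaling.
The coefficients need only be measurable, and neighboring supports may intersect.
Checkerboards and inclusions of any shape within the cells are covered, as is the case $K=J$ of one parameter per element.

\begin{definition}[Geometric dimension tree]\label{def:tree}
The modes are the spatial index and the $d$ cells.
The sons of the root are the spatial leaf and the set $\Omega$ of all cells.
Below $\Omega$ we bisect cyclically in the directions $1,\dots,D$ until single cells remain.
We write $|t|$ for the number of cells in a node $t$ and set $|t|=d$ for the spatial leaf.
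\end{definition}

A hierarchical Tucker representation has a frame of $r_t$ tensors in the modes of each node $t$.
The frames of the leaves are stored.
At an inner node, a transfer tensor expresses the frame through tensor products of the frames of the two sons.
In particular, $r_t$ bounds the rank of the matricization at $t$~\cite{Grasedyck2010}.
For a family of matrices, the spatial index is the pair of row and column index.

\begin{theorem}\label{th:main}
Let $A(p)$ be a cell-wise family, let $0<\eps\le\frac12$ and set
\[
R=(\log d)^C\,\eps^{-C\sqrt\kappa\,\log(2m)} .
\]
There are symmetric matrices $B(p)$ with
\begin{equation}\label{eq:equiv}
(1-\eps)A(p)^{-1}\le B(p)\le(1+\eps)A(p)^{-1}\qquad\forall\,p\in\I
\end{equation}
that have the following properties for the geometric dimension tree.
\begin{itemize}
\item[(a)] The family $B(p)$ has a representation with ranks $r_t\le d\,|t|\,R$.
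\item[(b)] For each $f\in\R^N$, the tensor $\tilde u(p)=B(p)f$ has a representation with ranks $r_t\le|t|\,R$.
In the energy norm it satisfies
\begin{equation}\label{eq:error}
\|u(p)-\tilde u(p)\|_{A(p)}\le\eps\,\|u(p)\|_{A(p)}\qquad\forall\,p\in\I .
\end{equation}
\item[(c)] Suppose that the $\theta_{\mu,\alpha}$ are tabulated and that the matrix of each $a_{\nu,\mu,\alpha}$ can be applied in $CN/d$ operations.
Then a deterministic algorithm computes the representation in~(b) in $(N+nd)R$ operations.
The transfer tensors are stored as sparse arrays, and the spatial frame as the product of a parameter-independent multigrid operator and a sparse matrix.
\end{itemize}
\end{theorem}

Operations on real numbers and on indices are counted at unit cost.
Note that~\eqref{eq:error} follows from~\eqref{eq:equiv}, and that the rank bounds depend neither on $N$ nor on $n$.

\section{Truncated multigrid expansion}\label{sec:multigrid}
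We work with gradients.
Let $H_\nu=\nabla V(\nu)$ and $H=\bigoplus_\nu H_\nu\subset L^2(\Omega)^D$, and let $\chi_\nu$ be the restriction to the cell $\nu$.
We regard $\nabla$ as a map $\R^N\to H$, so that $A_\Delta=\nabla^*\nabla$ is the discrete Laplacian.

\begin{definition}[Local operator]\label{def:local}
A family of operators on $H$ is \emph{local}, with $m$ terms, if it has the form
\[
M(p)=\sum_\nu\sum_{e\in\{-1,0,1\}^D}\sum_{\alpha=1}^m\theta_{\nu+e,\alpha}(p^{(\nu+e)})\,M_{\nu,e,\alpha},
\qquad M_{\nu,e,\alpha}=\chi_\nu M_{\nu,e,\alpha}\chi_\nu .
\]
Terms for which $\nu+e$ is not a cell are omitted.
\end{definition}

By Definition~\ref{def:family} we have $A(p)=\nabla^*M(p)\nabla$, where $M(p)$ is local and symmetric with $\kappa^{-1}\Id\le M(p)\le\Id$.
We will approximate
\[
Z(p)\coloneqq\nabla A(p)^{-1}\nabla^*,\qquad\|Z(p)\|\le\kappa .
\]

\subsection{Additive multigrid}
Let $\varphi_\lambda$ run through the interior hat functions of the levels $\ell(\lambda)=1,\dots,J$, and let $g_\lambda=\omega\nabla\varphi_\lambda/\|\nabla\varphi_\lambda\|$.
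We use the optimality of the additive multigrid preconditioner of~\cite{BPX}, see~\cite{Oswald,Zhang}: there are $\omega>0$ and $0<c_0\le\frac12$, depending only on $D$, such that
\begin{equation}\label{eq:bpx}
c_0\|\nabla v\|^2\le\sum_\lambda|\langle g_\lambda,\nabla v\rangle|^2\le\|\nabla v\|^2\qquad\forall\,v\in V.
\end{equation}
Since $g_\lambda\in\nabla V$, the upper bound holds for any field in $L^2(\Omega)^D$ in place of $\nabla v$.
We write $(g\otimes g')w=g\int g'\cdot w$ and
\[
T=\sum_\lambda g_\lambda\otimes g_\lambda=\nabla G\nabla^* .
\]
Here $G$ is the preconditioner, and~\eqref{eq:bpx} reads $c_0A_\Delta^{-1}\le G\le A_\Delta^{-1}$.

\begin{lemma}\label{lem:chebyshev}
For $k\ge1$ there are numbers $q_j$ with $|q_j|\le15^k$, independent of $p$, such that
\[
Z_k(p)\coloneqq\sum_{j=0}^{k-1}q_j\,T(M(p)T)^j
\quad\text{satisfies}\quad(1-\eta)Z(p)\le Z_k(p)\le(1+\eta)Z(p)
\]
with $\eta=2\exp(-2k\sqrt{c_0/\kappa})$.
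\end{lemma}
\begin{proof}
The spectrum of $GA(p)$ lies in $[a,1]$ with $a=c_0/\kappa\le\frac12$.
Let $r(x)$ be the Chebyshev polynomial of degree $k$ in the variable $y=(1+a-2x)/(1-a)$, normalized by $r(0)=1$.
Then $|r|\le\eta$ on $[a,1]$.
For complex $x$ with $|x|=1$ we have $|y|\le7$, and the three-term recursion gives $|r(x)|\le15^k$.
By Cauchy's estimate, this bounds the coefficients $q_j$ of $q(x)=(1-r(x))/x$.
The claim follows from $Z_k=\nabla q(GA)G\nabla^*$ and
$q(GA)G=A^{-1/2}\bigl(\Id-r(A^{1/2}GA^{1/2})\bigr)A^{-1/2}$.
\end{proof}

\subsection{Stability under complex weights}
\begin{definition}[Separator]\label{def:separator}
The \emph{separator} $s(Q)$ of a cube $Q\ne\Omega$ is the smallest cube that contains $Q^*$.
A cube $Q$ is \emph{coarse} if $1\le\lev Q<K$.
\end{definition}

The \emph{midplanes} of a cube are the $D$ hyperplanes that divide it into its $2^D$ children.
We have $Q\subsetneq s(Q)$.
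Moreover, $Q$ touches a midplane of $s(Q)$, since otherwise $Q^*$ would lie in a child of $s(Q)$.

We attach a complex variable $z_s$ to each cube $s$ of level at most $K-2$.
With $Q_i(x)$ denoting the cube of level $i$ that contains $x$, we define
\begin{gather*}
W_\ell(x)=\prod_{i=\ell}^{K-1}z_{s(Q_i(x))},\qquad
T_{\mathrm f}=\sum_{\ell(\lambda)\ge K}g_\lambda\otimes g_\lambda,\\
T(z)=T_{\mathrm f}+\sum_{\ell(\lambda)<K}(W_{\ell(\lambda)}g_\lambda)\otimes(W_{\ell(\lambda)}g_\lambda).
\end{gather*}
The weights are constant on cells, so $T(z)$ acts on the complexification of $H$.
It is a polynomial in $z$ with real symmetric coefficients, and $T(\mathbf 1)=T$.
We fix $\rho>1$ with $\rho^3(1-2^{-D})<1$.

\begin{lemma}\label{lem:stability}
Let $\emptyset\ne\J\subseteq\{0,\dots,K-2\}$.
If $|z_s|=\rho$ for $\lev s\in\J$ and $z_s=1$ otherwise, then $\|T(z)\|\le C^{|\J|}$.
\end{lemma}
\begin{proof}
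We say that a coarse cube $Q$ is \emph{marked by} $j\in\J$ if $j<\lev Q$ and $Q$ touches a midplane of its ancestor of level $j$.
It is \emph{marked} if this holds for some $j\in\J$.
If $j=\lev s(Q)\in\J$, then $Q$ and all its ancestors of level greater than $j$ are marked by $j$.
Let $n_\ell(x)$ be the number of marked cubes of level at least $\ell$ that contain $x$.
Then $|W_\ell|\le\rho^{n_\ell}$.

We first show that
\begin{equation}\label{eq:moment}
\frac1{\operatorname{vol}Q}\int_Q\rho^{3n_\ell}\le C^{|\J|}\qquad\text{for all cubes $Q$ of level $\ell\le K$}.
\end{equation}
Choose $x\in Q$ uniformly and reveal $Q_{\ell+1}(x),Q_{\ell+2}(x),\dots$ one at a time.
If $Q_i(x)$ is marked, take the smallest $j$ that marks it.
Call the step a success if $Q_{i+1}(x)$ is the child farthest from the center of $Q_j(x)$.
This has conditional probability $2^{-D}$.
That child touches no midplane of $Q_j(x)$, so no later cube is marked by $j$.
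Hence $n_\ell$ is stochastically dominated by a sum of $|\J|$ independent geometric variables with success probability $2^{-D}$.
This gives~\eqref{eq:moment} with $C=2^{-D}\rho^3/(1-\rho^3(1-2^{-D}))$.

Since $\|T_{\mathrm f}\|\le1$, the Cauchy--Schwarz inequality reduces the lemma to
\begin{equation}\label{eq:bessel}
\sum_{\ell(\lambda)<K}\Bigl|\int W_{\ell(\lambda)}\,g_\lambda\cdot w\Bigr|^2\le C^{|\J|}\|w\|^2 .
\end{equation}
Let $j(\ell)$ be the smallest element of $\J\cup\{K\}$ that is at least $\ell$.
Let $\widetilde W_j(x)$ be the product of $z_{s(Q)}$ over the coarse cubes $Q\ni x$ with $\lev s(Q)\ge j$, so that $|\widetilde W_j|\le\rho^{n_j}$.
The products $W_\ell(x)$ and $\widetilde W_{j(\ell)}(x)$ differ only by factors $z_{s(Q_i(x))}$ with $i\ge\ell$ whose separator has a level in $\J$ smaller than $\ell$.
If there is such a factor, then $Q_\ell(x)$ is marked.
With $\Omega^\ell$ denoting the union of the marked cubes of level $\ell$, we obtain
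\begin{equation}\label{eq:split}
|W_\ell-\widetilde W_{j(\ell)}|\le2\rho^{n_\ell}\mathbf 1_{\Omega^\ell}.
\end{equation}
We prove~\eqref{eq:bessel} separately for $\widetilde W_{j(\ell)}$ and for this difference.

Fix $j\in\J\cup\{K\}$, and let $\Pi_j$ be the $L^2$ projection onto the fields that are multilinear on each cube of level $j$.
If $j(\ell(\lambda))=j$, then $\Pi_jg_\lambda=g_\lambda$.
By~\eqref{eq:bpx}, the equivalence of norms on polynomials and~\eqref{eq:moment},
\begin{align*}
\sum_{j(\ell(\lambda))=j}\Bigl|\int\widetilde W_j\,g_\lambda\cdot w\Bigr|^2
&\le\|\Pi_j(\widetilde W_jw)\|^2\\
&\le C\sum_{\lev Q=j}\frac1{\operatorname{vol}Q}\Bigl(\int_Q\rho^{n_j}|w|\Bigr)^2
\le C^{|\J|}\|w\|^2 .
\end{align*}
There are at most $|\J|+1$ values of $j$.

For the difference, note that $g_\lambda$ is supported on $2^D$ cubes of level $\ell=\ell(\lambda)$ and that $|g_\lambda|^2\le C2^{D\ell}$.
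By~\eqref{eq:split},
\[
\Bigl|\int(W_\ell-\widetilde W_{j(\ell)})\,g_\lambda\cdot w\Bigr|^2
\le4\int\rho^{3n_\ell}|g_\lambda|^2\ \int_{\Omega^\ell\cap\supp g_\lambda}\rho^{-n_\ell}|w|^2 .
\]
The first integral on the right is at most $C^{|\J|}$ by~\eqref{eq:moment}.
Almost every point lies in at most $2^D$ supports of each level.
As $\ell$ runs through the levels with $x\in\Omega^\ell$, the numbers $n_\ell(x)$ are distinct positive integers.
Therefore $\sum_\ell\mathbf 1_{\Omega^\ell}\rho^{-n_\ell}\le1/(\rho-1)$, and summation over $\lambda$ completes the proof of~\eqref{eq:bessel}.
\end{proof}

\subsection{Truncation}
\begin{definition}[Word and truncation]\label{def:word}
A \emph{word} of length $k$ is a product
\[
Y(z,p)=M_1(p)\,T(z)\,M_2(p)\cdots T(z)\,M_k(p)
\]
with local operators $M_1,\dots,M_k$.
Its \emph{truncation} $Y^{[L]}(p)$ is obtained by deleting every monomial in which some $z_s$ has degree greater than $L$, and then setting $z=\mathbf 1$.
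\end{definition}

In the next lemma, $L$ depends on $d$ only through $\log K\sim\log\log d$.
This is what makes the final rank bound almost linear.

\begin{lemma}\label{lem:truncation}
Let $\|M_i(p)\|\le1$ for all $i$ and $p$, let $0<\delta\le1$ and let $L\ge C(k+\log(K/\delta))$ be an integer.
Then $\|Y(\mathbf 1,p)-Y^{[L]}(p)\|\le\delta$ for all $p\in\I$.
\end{lemma}
\begin{proof}
For $\xi\in\mathbb C$, set $m_a=1$ for $0\le a\le L$ and $m_a=1+\xi$ for $a>L$.
The real function
\[
P_\xi(\vartheta)=1+2\operatorname{Re}\sum_{a\ge1}m_a\rho^{-a}e^{-\mathrm ia\vartheta}
\quad\text{satisfies}\quad
\frac1{2\pi}\int_0^{2\pi}(\rho e^{\mathrm i\vartheta})^aP_\xi(\vartheta)\,d\vartheta=m_a\quad(a\ge0).
\]
The Poisson kernel $P_0$ is at least $(\rho-1)/(\rho+1)$, and $|P_\xi-P_0|\le2|\xi|\rho^{-L}/(\rho-1)$.
Thus $P_\xi$ defines a probability distribution on the circle of radius $\rho$ whenever
\[
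|\xi|\le\xi_*\coloneqq\frac{(\rho-1)^2}{2(\rho+1)}\,\rho^L .
\]

Fix $p$ and write $Y(z,p)=\sum_{\mathbf a}Y_{\mathbf a}z^{\mathbf a}$.
Let $v_j(\mathbf a)$ be the number of cubes $s$ of level $j$ with $a_s>L$.
The polynomial
\[
\Psi(\xi_0,\dots,\xi_{K-2})=\sum_{\mathbf a}Y_{\mathbf a}\prod_j(1+\xi_j)^{v_j(\mathbf a)}
\]
satisfies $\Psi(\mathbf 0)=Y(\mathbf 1,p)$ and $\Psi(-\mathbf 1)=Y^{[L]}(p)$.
Let $\J\ne\emptyset$, and suppose that $|\xi_j|\le\xi_*$ for $j\in\J$ and $\xi_j=0$ otherwise.
Draw the $z_s$ with $j=\lev s\in\J$ independently according to $P_{\xi_j}$, and set all other $z_s$ equal to $1$.
Then $\Psi(\xi)=\mathbb E\,Y(z,p)$, and Lemma~\ref{lem:stability} gives $\|\Psi(\xi)\|\le C^{k|\J|}$.

By Cauchy's estimate, the coefficient of a monomial $\xi^{\mathbf b}$ with $\supp\mathbf b=\J$ has norm at most $C^{k|\J|}\xi_*^{-|\mathbf b|}$.
Our choice of $L$ ensures $\xi_*\ge2$, and summation over $\mathbf b\ne\mathbf 0$ yields
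\[
\|\Psi(-\mathbf 1)-\Psi(\mathbf 0)\|\le\Bigl(1+\frac{C^k}{\xi_*-1}\Bigr)^K-1 .
\]
This is at most $\delta$ once $KC^k/(\xi_*-1)\le\delta/2$, which holds for the stated $L$.
\end{proof}

\section{Representation of the inverse}\label{sec:representation}
We now show that truncated words have small ranks.
This part is combinatorial and needs no bound on the norms of the $M_i$.

\begin{proposition}\label{prop:rank}
Let $Y$ be a word of length $k\le L$ whose local operators have $m$ terms, and let $R_0=m^kC^L$.
For each $h\in H$, the tensor $Y^{[L]}(p)h$ has a representation with ranks $r_t\le|t|R_0$ in which every vector of the spatial frame is supported in one cell.
The family $Y^{[L]}(p)$ has a representation with ranks $r_t\le d\,|t|R_0$.

The first representation can be computed with $ndR_0(\log d)^2$ operations and $dR_0$ \emph{cell operations}.
These are applications of some $M_{\nu,e,\alpha}$ or $\chi_\nu T_{\mathrm f}\chi_{\nu'}$, or inner products in some $H_\nu$.
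\end{proposition}

The proof occupies the next three subsections.

\subsection{Walks}
For a cube $Q$ and a corner $\beta\in\{0,1\}^D$, let $\psi_{Q,\beta}$ be the gradient on $Q$ of the multilinear shape function of this corner, extended by zero.
On a child $Q$ of a cube $P$, the field $\psi_{P,\gamma}$ is a linear combination of the $\psi_{Q,\beta}$.
The coefficients are the weights of the canonical prolongation.
Refining each $g_\lambda$ with $\ell(\lambda)<K$ down to the cells gives
\begin{equation}\label{eq:routes}
\chi_\nu T(z)\chi_{\nu'}=\chi_\nu T_{\mathrm f}\chi_{\nu'}+\sum_{\beta,\beta'}\tau_{\nu,\beta,\nu',\beta'}(z)\ \psi_{\nu,\beta}\otimes\psi_{\nu',\beta'} .
\end{equation}
The first term vanishes unless $\nu$ and $\nu'$ touch.
The scalar $\tau$ is a sum over \emph{routes} through pairs of a cube and a corner.
A route ascends from $(\nu,\beta)$, one level at a time, to a pair $(Q,\gamma)$ with $Q$ coarse.
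It then passes to a pair $(Q',\gamma')$ of the same level that denotes the same interior grid point $\lambda$, and descends to $(\nu',\beta')$.
Its weight is the product of the prolongation weights of the vertical steps, the factor $\omega^2/\|\nabla\varphi_\lambda\|^2$ for the horizontal step, and one factor $z_{s(P)}$ for each visit to a coarse cube $P$.

We insert Definition~\ref{def:local} and~\eqref{eq:routes} into $Y(z,p)h$, and denote the cell of the factor $M_i$ by $\nu_i$.
A \emph{pattern} $\pi$ specifies the indices $(e_i,\alpha_i)$ for each $M_i$, and one of the following for the $i$th factor $T(z)$:
\begin{itemize}
\item the first term of~\eqref{eq:routes}, together with the displacement $e_i'=\nu_{i+1}-\nu_i$, or
\item a rank-one term of~\eqref{eq:routes}, given by its corners $(\beta_i,\beta_i')$.
\end{itemize}
There are at most $(Cm)^k$ patterns.
We fix one of them.

The rank-one terms cut the product into blocks, and the first cell of a block determines its other cells.
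We set the scalars $\theta$ and $\tau$ aside.
The first block then yields a vector $y_{\pi,\nu_1}\in H_{\nu_1}$.
A later block, starting with $M_i$, is enclosed between two fields $\psi$, or between a field $\psi$ and $h$.
It therefore yields a number $b_i(\nu_i)$.
Blocks that leave $\Omega$ yield zero, and we set $b_i=1$ for all remaining $i$.
Neither $y_{\pi,\nu}$ nor $b_i$ depends on $p$ or $z$.

We collect the scalars in a directed acyclic graph.
It has a vertex $o$ and vertices $(i,a,\nu)$ for $1\le i\le k$, $a\in\{1,2,3\}$ and all cells $\nu$.
Whenever both ends exist, it has the edges
\begin{align*}
o&\to(1,1,\nu)&&\text{with weight }1\quad\text{(\emph{start edges})},\\
(i,1,\nu)&\to(i,2,\nu+e_i)&&\text{with weight }b_i(\nu),\\
(i,2,\mu)&\to(i,3,\mu-e_i)&&\text{with weight }\theta_{\mu,\alpha_i}(p^{(\mu)}),\text{ taken from }M_i .
\end{align*}
If $\pi$ specifies a displacement $e_i'$, we add the edges $(i,3,\nu)\to(i+1,1,\nu+e_i')$ with weight $1$.
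Otherwise we add vertices $(i,\uparrow,Q,\gamma)$ and $(i,\downarrow,Q,\gamma)$ for all coarse $Q$ and all corners $\gamma$, and join them by the steps of the routes, with their weights for $z=\mathbf 1$.
Here $(i,3,\nu)$ stands for $(\nu,\beta_i)$ and $(i+1,1,\nu')$ stands for $(\nu',\beta_i')$.

Every vertex except $o$ has degree at most $C$ and \emph{sits} at the cube in its name.
A \emph{walk} is a directed path from $o$ to a \emph{terminal} vertex $(k,3,\nu)$, and its weight is the product of its edge weights.
It is \emph{admissible} if, for every $s$, at most $L$ of its vertices sit at coarse cubes with separator $s$.
Let $\Phi_{\pi,\nu}(p)$ be the total weight of the admissible walks with first cell $\nu$.
By construction,
\begin{equation}\label{eq:walksum}
Y^{[L]}(p)h=\sum_\pi\sum_\nu y_{\pi,\nu}\,\Phi_{\pi,\nu}(p).
\end{equation}

\subsection{Traces}
\begin{definition}[Layer and trace]
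Let $t$ be a cube of level at most $K$.
Its \emph{layer} $\Lay(t)$ consists of the cubes $Q$ with $\lev t\le\lev Q\le K$ for which $Q^*$ overlaps both $t$ and $\Omega\setminus t$.
Let $\E_t$ consist of the start edges into the cells of $t$, and of all edges with an end that sits at a cube $Q\in\Lay(t)$ with $Q\subseteq t$.
The \emph{trace} of a walk at $t$ is the set of its edges in $\E_t$.
\end{definition}

The trace at $\Omega$ is the start edge.
For a cube $Q\ne\Omega$ of level at most $K$ with $Q\subseteq t$ we have
\begin{equation}\label{eq:layer}
Q\in\Lay(t)\iff t\subsetneq s(Q).
\end{equation}

\begin{lemma}\label{lem:traces}
For each $t$ and each cell $\nu$ there is a list of at most $C^L$ subsets of $\E_t$ that contains the traces at $t$ of all admissible walks with first cell $\nu$.
It can be generated in $C^L$ operations, and it is the same for all $\nu\not\subseteq t^*$.
\end{lemma}
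\begin{proof}
We may assume $t\ne\Omega$, so that $t\in\Lay(t)$.
If $Q\in\Lay(t)$ and $\lev Q>\lev t$, then the parent of $Q$ belongs to $\Lay(t)$.
The members of $\Lay(t)$ of level $\lev t$ touch $t$.
Hence all members lie in $t^*$.

\emph{Number of visits.}
For $Q\in\Lay(t)$, the cube $s(Q)$ strictly contains $t$.
It is therefore the smallest cube that contains all cubes of level $\lev t$ overlapping $Q^*$.
These form a box that contains $t$ and has at most three cubes in each direction.
Thus $s(Q)$ takes at most $6^D$ values.
Since a walk has $3k$ vertices at cells, an admissible walk has at most $\Lambda=6^DL+3k$ vertices that sit in $\Lay(t)$.

\emph{Projection onto the layer.}
Call two cubes adjacent if they touch and have the same level, or if one is the parent of the other.
This defines a graph of degree at most $C$.
Let $\pr Q$ be the smallest member of $\Lay(t)$ that contains $Q$, and let $\pr Q=t$ if there is none.

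Let $P$ be the parent of $Q$.
If $Q\notin\Lay(t)$, then $\pr Q=\pr P$.
If $Q\in\Lay(t)$, then $\pr Q=Q$ is adjacent to $\pr P$, which equals $P$ for $\lev Q>\lev t$ and equals $t$ otherwise.

Next let $Q$ and $Q'$ touch and have the same level.
We claim that their projections have distance at most $2$.
We may assume $j\coloneqq\lev\pr Q\ge\lev\pr Q'$.
If $j=\lev t$, both projections are adjacent to $t$.
Otherwise let $Q'_j$ and $Q'_{j-1}$ be the cubes of levels $j$ and $j-1$ that contain $Q'$.
Since $\pr Q$ touches $Q_j'$, we have $(\pr Q)^*\subseteq(Q'_{j-1})^*$, and so $Q'_{j-1}\in\Lay(t)$.
Hence $\pr Q'$ is $Q'_j$ or $Q'_{j-1}$, which proves the claim.

A walk has at most $3k$ edges between cubes of the same level.
An admissible walk therefore projects to a path that starts at $\pr\nu$ and has length at most $2\Lambda+6k\le4\Lambda$.
There are at most $C^\Lambda$ such paths.

\emph{Encoding.}
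List the vertices of the walk that sit in $\Lay(t)$ in their order.
Their positions on the projected path form a nondecreasing sequence in $\{0,\dots,4\Lambda\}$, and their indices $i$ form a nondecreasing sequence in $\{1,\dots,k\}$.
Both have length at most $\Lambda$, so there are at most $2^{5\Lambda+1}2^{\Lambda+k}$ choices.
The position determines the cube, because $\pr$ is the identity on $\Lay(t)$.
The rest of the name of a vertex, and the edges of the walk at this vertex, leave at most $C$ choices per vertex.
Together with $\nu$, these data determine the trace.
We obtain the list by decoding all $C^\Lambda\le C^L$ choices and discarding invalid ones.
If $\nu\not\subseteq t^*$, then $\pr\nu=t$ and the start edge is not in $\E_t$, so the list does not depend on $\nu$.
\end{proof}

\subsection{Transfer tensors}
\begin{proof}[Proof of Proposition~\ref{prop:rank}]
We keep $\pi$ fixed.
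The frame at a cube $t$ is indexed by the \emph{labels} $S_t\subseteq\E_t$ that occur in the lists of Lemma~\ref{lem:traces}.
At $\Omega$ the labels are the single start edges.
For a cube $t$ of level less than $K$, with children $t_1,\dots,t_{2^D}$, we consider the tuples $(S_t,S_{t_1},\dots,S_{t_{2^D}})$ whose entries come from the lists for one common first cell.
Since $t_i^*\subseteq t^*$, there are at most $(3^D|t|+1)C^L$ such tuples.
We keep a tuple if it satisfies the following conditions.
\begin{itemize}
\item[(i)] Any two of its labels agree on the intersection of their edge sets $\E$.
\item[(ii)] Every non-terminal vertex at the cube $t$ has equally many incoming and outgoing edges in $S_t$.
\item[(iii)] At most $L$ edges in the union of its labels end at coarse cubes with separator $t$.
\end{itemize}
The coefficient of a kept tuple is the product of the weights of the edges in $S_t$ whose tail sits at the cube $t$.
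All other tuples have coefficient zero.
For a cell $t$, the same product, multiplied by the indicator of~(ii), defines the frame vector with label $S_t$.
It is a function of the parameter of this cell alone, and the coefficients at larger cubes do not depend on $p$.

We claim that the frame vector at $\Omega$ labeled by the start edge into $\nu$ is $\Phi_{\pi,\nu}$.
It is a sum over families $(S_t)_t$ that satisfy (i)--(iii) everywhere.
Consider an edge whose ends sit at $Q$ and $Q'$.
By~\eqref{eq:layer}, the cubes $t$ for which it lies in $\E_t$ form the two chains $Q\subseteq t\subsetneq s(Q)$ and $Q'\subseteq t\subsetneq s(Q')$.
These chains coincide if $Q=Q'$, and they contain a child and its parent if $\lev Q\ne\lev Q'$.
If $Q\ne Q'$ have the same level, then both separators contain $Q\cup Q'$.
The chains then contain two children of the smallest common ancestor of $Q$ and $Q'$.
For a start edge there is a single chain, which reaches $\Omega$.
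In every case, condition~(i) forces all labels to agree on the edge.
Hence there is a unique edge set $S$ with $S_t=S\cap\E_t$ for all $t$.

The set $S$ contains exactly one start edge.
Since the graph is acyclic, condition~(ii) implies that $S$ is a single walk.
By~\eqref{eq:layer}, every edge that ends at a cube with separator $t$ lies in some $\E_{t_i}$.
Thus~(iii) says precisely that $S$ is admissible.
Conversely, the traces of an admissible walk form such a family by Lemma~\ref{lem:traces}.
Apart from the start edge, which has weight $1$, each edge contributes its weight once, at the cube of its tail.
This proves the claim.

Every other node below $\Omega$ is a union of children of one cube.
As its frame we take the tensor products of their frame vectors, for all partial tuples that occur above.
This gives a binary representation with at most $|t|C^L$ frame vectors and at most $|t|C^L$ nonzero transfer coefficients at each node.
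We take the direct sum over $\pi$ and attach the spatial frame $(y_{\pi,\nu})$ according to~\eqref{eq:walksum}.
This is the first representation.

For the operator we also split the sum according to the last cell $\mu=\nu_k$.
For fixed $\pi$, $\nu$ and $\mu$, the first and the last block together form an operator $O_{\pi,\nu,\mu}$ that does not depend on $p$.
If there is only one block, it is this operator.
Hence
\[
Y^{[L]}(p)=\sum_{\pi,\nu,\mu}O_{\pi,\nu,\mu}\,\Phi_{\pi,\nu,\mu}(p).
\]
The function $\Phi_{\pi,\nu,\mu}$ is defined like $\Phi_{\pi,\nu}$, with the weight $b_i$ of the last block replaced by $1$, and with weight zero on the edges into terminal vertices other than $(k,3,\mu)$.
The same construction applies, and the sum over $\mu$ multiplies the ranks by $d$.

It remains to count operations for one pattern.
All $y_{\pi,\nu}$ and $b_i(\nu)$ require $Ckd$ cell operations, and the leaf frames require $ndC^L$ operations.
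Generating, testing and sorting the tuples at $t$ takes $|t|C^L\log d$ operations.
The sum of $|t|$ over all cubes of level at most $K$ is $(K+1)d$.
\end{proof}

\subsection{Inverse}
The last step returns from gradients to functions.
We state it in a form that also serves Section~\ref{sec:contrast}.

\begin{lemma}\label{lem:assembly}
Let $A(p)$ be a cell-wise family, $0<\eps\le\frac12$, $\Gamma\ge1$ and $\delta=\eps/(28\kappa\Gamma^2)$.
Let $A'(p)$ be symmetric positive definite, and let $\Xi(p),\widetilde\Xi(p)\colon H\to\R^N$ satisfy
\[
A'^{-1}=\Xi Z\Xi^*,\qquad\|A'^{1/2}\Xi\|\le\Gamma,\qquad\|A'^{1/2}(\Xi-\widetilde\Xi)\|\le\Gamma\delta
\]
for all $p$.
Assume that $\widetilde\Xi(p)=\sum_{\alpha=1}^m\Xi_\alpha\Theta_\alpha(p)$, where the $\Xi_\alpha$ do not depend on $p$ and $\Theta_\alpha(p)=\sum_\nu\vartheta_{\nu,\alpha}(p^{(\nu)})\chi_\nu$ with real functions $\vartheta_{\nu,\alpha}$.
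Then~\eqref{eq:equiv} and parts~(a) and~(b) of Theorem~\ref{th:main} hold for $A'$, with $\Gamma^CR$ in place of $R$.
\end{lemma}
\begin{proof}
Choose $k\le C\sqrt\kappa\log(1/\eps)$ such that $\eta\le\eps/2$ in Lemma~\ref{lem:chebyshev}.
For $j<k$, the product $Y_j=\Id\,T(z)(MT(z))^j\Id$ is a word of length $j+2$.
By Lemma~\ref{lem:truncation} with tolerance $\delta/(k15^k)$, there is an $L$ with
\[
k+1\le L\le C\bigl(k+\log(K\kappa\Gamma/\eps)\bigr)
\]
such that $\widetilde Z=\sum_jq_jY_j^{[L]}$ satisfies $\|\widetilde Z-Z_k\|\le\delta$ for all $p$.
The coefficients of $Y_j$ are symmetric, and hence so is
\[
B\coloneqq\widetilde\Xi\widetilde Z\widetilde\Xi^*=\sum_{j,\alpha,\alpha'}q_j\,\Xi_\alpha\,(\Theta_\alpha Y_j\Theta_{\alpha'})^{[L]}\,\Xi_{\alpha'}^* .
\]
The matrix $\Xi Z_k\Xi^*$ lies between $(1-\frac\eps2)A'^{-1}$ and $(1+\frac\eps2)A'^{-1}$.
As $\|Z_k\|\le2\kappa$, we also have
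\[
\|A'^{1/2}(B-\Xi Z_k\Xi^*)A'^{1/2}\|\le2\kappa\Gamma^2\bigl((1+\delta)^3-1\bigr)\le14\kappa\Gamma^2\delta=\frac\eps2 .
\]
This proves~\eqref{eq:equiv}.
Each $\Theta_\alpha Y_j\Theta_{\alpha'}$ is again a word of length at most $k+1$, and the $\Xi_\alpha$ act only on the spatial mode.
Proposition~\ref{prop:rank}, with $h=\Xi_{\alpha'}^*f$ for part~(b), gives the rank bounds with the factor $km^2\cdot m^{k+1}C^L\le\Gamma^CR$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:main}]
We take $A'=A$, $\Xi=A_\Delta^{-1}\nabla^*$ and $\Gamma=1$, which is possible because $A\le A_\Delta$.
Let $\widehat G$ denote $\lceil C\log(1/\delta)\rceil$ steps of the Richardson iteration for $A_\Delta$ with preconditioner $G$ and initial value zero.
By~\eqref{eq:bpx},
\begin{equation}\label{eq:laplace}
\|A_\Delta^{1/2}(A_\Delta^{-1}-\widehat G)\nabla^*\|\le\delta .
\end{equation}
Lemma~\ref{lem:assembly} with $\widetilde\Xi=\widehat G\nabla^*$ proves~\eqref{eq:equiv}, (a) and~(b).

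For~(c), we first compute $h=\nabla\widehat Gf$ in $CN\log(1/\delta)$ operations.
Within a block, a cell matrix maps a nodal vector to a functional on $V(\nu)$.
The operator $\chi_\nu T_{\mathrm f}\chi_{\nu'}$ maps a functional back to a nodal vector by restriction and prolongation between the levels $K,\dots,J$.
The factor $\Id$ corresponds to the cell matrix of the Laplacian.
No local system has to be solved, and a cell operation costs $CN/d$.
Proposition~\ref{prop:rank} now gives the stated cost.
The spatial frame consists of multiples of the vectors $\widehat G\nabla^*y_{\pi,\nu}$, and each $\nabla^*y_{\pi,\nu}$ has at most $CN/d$ nonzero entries.
\end{proof}

\section{Unbounded parameter ranges}\label{sec:contrast}
Let each cell $\nu$ contain an inclusion $\Omega_\nu$, a union of cubes of level $J$ that does not touch the boundary of the cell.
Let $A'(p)$ be the Galerkin matrix on $V$ for the coefficient
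\[
\sigma(x,p)=p^{(\nu)}\ \text{ in }\Omega_\nu,\qquad\sigma(x,p)=1\ \text{ elsewhere},
\]
with arbitrary finite sets $\I_\nu\subset(0,\infty)$.

\begin{definition}[Extension property]
The inclusions have the \emph{extension property} with constant $\gamma$ if there are linear maps $E_\nu,F_\nu\colon V(\nu)\to V$ such that, for all $v\in V(\nu)$,
\begin{gather*}
E_\nu v=0\text{ outside }\nu,\qquad\nabla E_\nu v=\nabla v\text{ in }\Omega_\nu,\qquad\|\nabla E_\nu v\|_\nu\le\gamma\|\nabla v\|_{\Omega_\nu},\\
F_\nu v=0\text{ outside }\Omega_\nu,\qquad\|\nabla(v-F_\nu v)\|_{\Omega_\nu}\le\gamma\|\nabla v\|_{\nu\setminus\Omega_\nu}.
\end{gather*}
\end{definition}

This is the usual stable extension of finite element functions out of and into an inclusion.
It holds with $\gamma$ independent of $K$ and $J$ if the cells with their inclusions are scaled copies of one configuration in which the inclusion and its complement are connected Lipschitz domains.
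In that case one subtracts a mean value, extends in $H^1$, cuts off where needed and applies the interpolation operator of~\cite{ScottZhang}.

\begin{theorem}\label{th:contrast}
Let the inclusions have the extension property with constant $\gamma$, and let $0<\eps\le\frac12$.
Then~\eqref{eq:equiv} and parts~(a) and~(b) of Theorem~\ref{th:main} hold for $A'(p)$ with
\[
R=(\log d)^C\eps^{-C(1+\gamma)^2},
\]
regardless of the parameter ranges.
If $E_\nu$, $F_\nu$ and their transposes can be applied in $CN/d$ operations, the operation count in~(c) holds as well.
The spatial frame is then stored through three parameter-independent operators applied to sparse matrices.
\end{theorem}
\begin{proof}
We remove the contrast by a change of variables in each cell.
Let
\[
\xi_\nu=\bigl(1-(p^{(\nu)})^{-1/2}\bigr)_+,\qquad
\zeta_\nu=\bigl(1-(p^{(\nu)})^{1/2}\bigr)_+,\qquad
\eta_\nu=(p^{(\nu)})^{-1/2}\zeta_\nu .
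\]
Then $\xi_\nu,\zeta_\nu\in[0,1)$, and at least one of them is zero.
Define $X_\nu v=v-\xi_\nu E_\nu v+\eta_\nu F_\nu v$ on $V(\nu)$.
These maps preserve the values on the cell boundaries, so they combine to a map $X(p)$ on $V$.
A direct calculation gives
\[
\sigma^{1/2}\nabla X_\nu v=
\begin{cases}
\nabla v-\zeta_\nu\nabla(v-F_\nu v)&\text{in }\Omega_\nu,\\
\nabla v-\xi_\nu\nabla E_\nu v&\text{in }\nu\setminus\Omega_\nu .
\end{cases}
\]
This field equals $\nabla v$ on one of the two parts of the cell.
On the other part, the norm of the difference is at most $\gamma$ times the norm of $\nabla v$ on the first part.
Consequently,
\[
(1+\gamma)^{-1}\|\nabla v\|_\nu\le\|\sigma^{1/2}\nabla X_\nu v\|_\nu\le(1+\gamma)\|\nabla v\|_\nu .
\]
Thus $A=(1+\gamma)^{-2}X^TA'X$ is a cell-wise family with $\kappa=(1+\gamma)^4$ and with the $m=5$ functions $1,\xi_\nu,\xi_\nu^2,\zeta_\nu,\zeta_\nu^2$.
In particular, $X$ is invertible and $A'^{-1}=(1+\gamma)^{-2}XA^{-1}X^T$.

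The maps $E_\nu$ and $F_\nu$ vanish on constants, so they define maps $E,F\colon H\to\R^N$.
With $\Theta_1=\sum_\nu(1-\xi_\nu)\chi_\nu$ and $\Theta_2=\sum_\nu\eta_\nu\chi_\nu$, set
\[
\Xi=(1+\gamma)^{-1}\bigl[(\Id-E\nabla)A_\Delta^{-1}\nabla^*+E\Theta_1+F\Theta_2\bigr].
\]
Then $\Xi\nabla=(1+\gamma)^{-1}X$, and hence $\Xi Z\Xi^*=A'^{-1}$.
The gradient of $(\Id-E\nabla)v$ vanishes in all inclusions, so the $A'$-norm of this function is at most $(1+\gamma)\|\nabla v\|$.
Further, $\sigma^{1/2}(1-\xi_\nu)\le1$ in $\nu$ and $\sigma^{1/2}\eta_\nu\le1$ in $\Omega_\nu$.
This gives $\|A'^{1/2}E\Theta_1\|\le\gamma$ and $\|A'^{1/2}F\Theta_2\|\le1+\gamma$, and therefore $\|A'^{1/2}\Xi\|\le3$.

We obtain $\widetilde\Xi$ by replacing $A_\Delta^{-1}$ with $\widehat G$.
By~\eqref{eq:laplace}, Lemma~\ref{lem:assembly} applies with $\Gamma=3$.
Under the additional assumption, the cell matrices of $A$ can be applied in $CN/d$ operations, and the operations are counted as before.
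\end{proof}

\section{Lower bounds}\label{sec:lower}
The factor $d$ in the rank of the solution cannot be avoided.

\begin{proposition}\label{prop:lowerd}
Let $J>K$ and let $\sigma=p^{(\nu)}\in\{\frac12,1\}$ on each cell $\nu$ in~\eqref{eq:pde}.
There is a right-hand side for which every $\tilde u$ satisfying~\eqref{eq:error} has rank at least $(1-16\eps^2)d$ at the spatial leaf.
\end{proposition}
\begin{proof}
Choose $v_\nu\in V$ supported in $\nu$ with $\|\nabla v_\nu\|=1$, and let $f=A_\Delta\sum_\nu v_\nu$.
Then $u(p)=\sum_\nu v_\nu/p^{(\nu)}$.
For uniformly distributed $p$, the coefficients are independent with variance $\frac14$.
In the norm $\|\nabla\cdot\|$, the mean squared distance of $u(p)$ from a space of dimension $r$ is therefore at least $(d-r)/4$.
On the other hand, \eqref{eq:error} gives $\|\nabla(u-\tilde u)\|^2\le2\eps^2\|u\|_{A(p)}^2\le4\eps^2d$.
\end{proof}

For large $d$, the exponent of $\eps$ also has the right order in $\kappa$.
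The following example uses general cell forms, as Definition~\ref{def:family} allows, and concerns the geometric tree.
We do not claim it for scalar diffusion coefficients or for other trees.

\begin{proposition}\label{prop:lowereps}
Let $D=2$, $J\ge K+3$, $\kappa\ge C$ and $0<\eps\le\frac12$, and let $t$ be the left half of $\Omega$.
There are a cell-wise family with $m=3$ and contrast $\kappa$, and a right-hand side, such that every $\tilde u$ satisfying~\eqref{eq:error} has
\[
\log r_t\ge c\min\Bigl\{\sqrt d,\ \sqrt\kappa\,\log\frac1{2\eps}\Bigr\}-2 .
\]
\end{proposition}
\begin{proof}
Let $1\le k\le\sqrt d/4$ and $0<\eta\le1$.
We choose a chain of cells $\nu_1,\dots,\nu_{8k}$ that winds along the line $x_1=\frac12$ in the periodic order left, right, right, left, so that consecutive cells share a side.
A \emph{port} is a pair $(x,x')$ of neighboring grid points, and its value is $v(x)-v(x')$.
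We place two ports in the relative interior of each shared side, and two in the interior of each of $\nu_1$ and $\nu_{8k}$, using distinct grid points.
Along the chain, their values form vectors $y_0,\dots,y_{8k}\in\R^2$.
Let $v'$ arise from $v$ by subtracting, for each port, its value times the finest hat function at $x$.
All port values of $v'$ are zero.

The parameter of $\nu_i$ is one of the three orthogonal matrices
\[
O_i\in\{\Id,P_1,P_2\},\qquad
P_1=\begin{pmatrix}0&1\\1&0\end{pmatrix},\qquad
P_2=\begin{pmatrix}1&0\\0&-1\end{pmatrix}.
\]
We use the forms
\[
a_{\nu_i}(v,v)=\|\nabla v'\|_{\nu_i}^2+\eta|y_{i-1}|^2+\eta|y_i|^2+|y_i-O_iy_{i-1}|^2,
\]
and $a_\nu(v,v)=\|\nabla v\|_\nu^2$ on all other cells.
In two dimensions, hat functions have bounded energy and the port values of a cell are at most $C\|\nabla v\|_\nu$.
Hence $c\eta\|\nabla v\|_\nu^2\le a_\nu(v,v)\le C\|\nabla v\|_\nu^2$.
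With $\eta=C/\kappa$ this is a cell-wise family of contrast $\kappa$, up to a scaling that does not affect~\eqref{eq:error}.

Let $f(v)$ and $f'(v)$ be the first components of $y_0$ and $y_{8k}$.
The system decouples into one for $v'$ and one for the port values.
The solution for the right-hand side $f$ has $u'=0$ and
\[
y_i=g\cosh((8k-i)\vartheta)\,O_i\cdots O_1\begin{pmatrix}1\\0\end{pmatrix},\qquad\cosh\vartheta=1+\eta,
\]
where $g>0$ does not depend on $p$ and $0<\vartheta\le\sqrt{2\eta}$.
Thus $\|u\|_{A(p)}^2=f(u)=g\cosh(8k\vartheta)$.
By the symmetry of the chain, this is also the squared dual norm of $f'$.
If $\eps e^{8k\vartheta}\le\frac12$, then~\eqref{eq:error} implies $|f'(u-\tilde u)|\le g/2$.

Let $a,b\in\{0,1\}^k$.
In the $j$th group of eight cells we choose the parameters
\[
P_1^{a_j},\ P_2^{b_j},\ \Id,\ \Id,\ P_1^{a_j},\ P_2^{b_j},\ \Id,\ \Id .
\]
The parameters in $t$ depend only on $a$, and the others only on $b$.
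Since $P_1P_2=-P_2P_1$, we get $f'(u)=g(-1)^{a\cdot b}$.
The matrix $(f'(\tilde u)/g)_{a,b}$ has rank at most $r_t$ and differs entrywise by at most $\frac12$ from a Hadamard matrix, all of whose singular values are $2^{k/2}$.
The Eckart--Young theorem gives $(2^k-r_t)2^k\le4^k/4$, i.e., $r_t\ge\frac34\,2^k$.
We take the largest $k$ that satisfies both restrictions.
If there is none, the claimed bound is negative for small $c$ and holds for any family with $f\ne0$.
\end{proof}

We have shown that, for cell-wise families of bounded contrast and for separated inclusions with the extension property, the hierarchical Tucker format holds all $n^d$ solutions to a uniform accuracy with ranks almost linear in $d$ and polynomial in $1/\eps$.
The constants $C$ in our proof are large, and we do not propose the construction as a replacement for the truncated V-cycle of~\cite{GKLW} in practice.
Its role is to establish, in this setting, the approximability on which such solvers rely.
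Parameters with global support, as in a Karhunen--Lo\`eve expansion, are not covered.

\end{document}
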